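# Trading Erasure Feedback for Battery in Timely Updating over Very Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor is considered that stores unit-rate Poisson energy arrivals in a battery of $B$ units. It sends instantaneous status updates, each erased independently with probability $q$. For $B=1$, erasure *feedback* has been observed to hardly lower the long term average *age of information* when $q$ is near $1$. This is shown to be peculiar to the unit battery: for every fixed $B$, the gain due to perfect feedback tends to $(B-1)/e$ as $q\to1$. The amount of battery needed to replace feedback is then determined. For $q$ near $1$, one unit with feedback is matched by two units without it, while two units with feedback need about $3.91/\sqrt{1-q}$. For $q\ge0.98$, three units with feedback beat an *infinite* battery without it. The analysis gives a non-asymptotic estimate of the value of a battery unit that also covers noisy and delayed feedback, and exact scaling limits of the optimal age for batteries that grow as $q\to1$.

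## I. Introduction

Consider a sensor that lives on harvested energy and reports to a destination over a channel that erases most of its updates. Its performance is measured by the *age of information* (AoI), the time since the last update got through. A designer has two ways to improve it: 1) install a larger battery, or 2) install a feedback link that reports erasures. In this work, we determine the exchange rate between the two when the erasure probability $q$ is close to $1$.

The two extreme battery sizes have been studied in detail. For a unit battery, Arafa, Yang, Ulukus and Poor [1] derive the best threshold-greedy policy with feedback and compare it with their policy without feedback [2]; see also [3]. They observe that the *gain due to feedback* fades at high $q$, and attribute this to the frequency of erasures. For an infinite battery, Feng and Yang [4] obtain the AoI $\frac{1}{2(1-q)}$ with feedback and $\frac{1+q}{2(1-q)}$ without it, so there the gain is unbounded.

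Less is known in between. Finite batteries without erasures are solved in [5], [6]. With erasures and no feedback, Bacinoglu and Uysal-Biyikoglu [7] introduce thresholds on the estimated age, and give upper and lower bounds that differ by order $1/(1-q)$. Learning methods for finite batteries with feedback appear in [8]. The role of feedback under a transmission budget is studied in [9], and that of imperfect feedback under an average constraint in [10].

In this paper, we connect the two extremes, optimizing over all online policies. We first show that, in a small battery, each unit beyond the first is worth about half the relative mean absolute deviation of the sensor's age estimate. We then let the battery grow. With $p=1-q\to0$, the AoI that can be saved over greedy updating is as follows.

| Memoryless feedback link | Fixed $B\ge2$ | Growing $B$ |
|---|---|---|
| Perfect | $\to(B-1)/e$ | $\sim\Phi(b)/p$ if $pB\to b\in(0,\infty)$ |
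| Confirms with certainty a fraction $\alpha\in(0,1)$ of successes | $\to(B-1)\,\alpha^{1/(1-\alpha)}$ | not treated |
| Never confirms a success with certainty | $\sim(B-1)\,\sigma\sqrt{p/(4\pi)}$ | $\sigma^2\,\Gamma(B\sqrt p/\sigma)+o(1)$ |

Here $\sigma^2-1$ is a $\chi^2$-divergence of the link, with $\sigma=1$ for no feedback. The function $\Gamma$ is explicit. The function $\Phi$ is given by a one-dimensional fixed-point equation, which we solve for $b\le0.8$.

## II. System Model and Problem Formulation

Energy units arrive as a Poisson process of rate $1$. The battery holds at most $B$ units, and a unit that finds it full is lost. Let $K(t)$ be the battery level and $a(t)$ the AoI, with $K(0)=a(0)=0$. An update attempt uses one unit and takes no time. We write $Z_j=1$ if the $j$th attempt succeeds, which resets the AoI to $0$, and $Z_j=0$ otherwise. The success probability is $p=1-q\in(0,1)$.

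Right after the $j$th attempt the sensor receives a feedback symbol $Y_j$. As in [4], several attempts may be made at one instant, each after the feedback on the previous one. An online policy acts on past arrivals, past feedback and private randomness.

We assume that the sequence $(Z_j,Y_j)_{j\ge1}$ is independent of the arrivals and the private randomness, and that $Z_j$ is independent of $(Z_i,Y_i)_{i<j}$. The link may thus be noisy, have memory, or lag by any number of attempts, but it does not depend on the attempt times.

We call the link *memoryless* if each $Y_j$ is drawn independently from $W_{Z_j}$, where $W_0,W_1$ are distributions on a finite alphabet that do not depend on $q$. For such a link let

$$\alpha=\sum_{y:\,W_0(y)=0}W_1(y),\qquad \sigma^2=\sum_{y:\,W_0(y)>0}\frac{W_1(y)^2}{W_0(y)}.$$

Perfect feedback has $\alpha=1$. No feedback has $\alpha=0$ and $\sigma=1$.

With $r(T)=\int_0^Ta(t)\,dt$, the optimal AoI is

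$$\lambda_B=\inf_{\text{online policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E[r(T)].$$

The *greedy* policy spends each unit on arrival. Its successes form a Poisson process of rate $p$, so its AoI is $1/p$ [7]. We study the *saving*

$$G_B=\frac1p-\lambda_B\ \ge0,$$

written $G_B^{\rm fb}$ for perfect feedback and $G_B^{\rm no}$ for no feedback. The gain due to feedback is $G_B^{\rm fb}-G_B^{\rm no}$. Since $a(T)^2\le2r(T)$, every policy with finite AoI satisfies

$$\mathbb E[a(T)]=o(T).\tag{1}$$

## III. The Value of a Battery Unit

We start with an exact expression for what a policy saves. Let $s_k=(1-q^k)/p\le k$, and

$$f(k,a)=\begin{cases}s_k(1-pa),&k<B,\\ s_B-a,&k=B.\end{cases}$$

**Lemma 1.** *For every link, policy and $T$,*

$$\mathbb E[r(T)]=\frac Tp-\mathbb E\int_0^Tf(K(t),a(t))\,dt-\frac1p\,\mathbb E\big[q^{K(T)}a(T)\big].$$

*Proof.* Let $V=q^Ka/p$. An attempt multiplies $V$ by $1/q$ with probability $q$ and by $0$ otherwise, so it leaves the mean unchanged. Aging raises $V$ at rate $q^K/p$. Accepted arrivals occur at rate $\mathbf 1\{K<B\}$ and lower $V$ by $q^Ka$. The total drift is $q^K/p-q^Ka\,\mathbf 1\{K<B\}=1/p-a-f(K,a)$. Integrating over $[0,T]$ gives the claim. ∎

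A stored unit therefore earns at a rate of about $1-pa$, and should be held while the age is believed to be below $1/p$. The last slot is different, because filling it wastes incoming energy. What the other $B-1$ slots earn depends on how far the sensor's belief moves, which we measure on the greedy policy.

Let $\tau_1,\tau_2,\dots$ be i.i.d. $\exp(1)$ inter-arrival times, with partial sums $S_n$. Let $\ell_n$ be the largest $j\le n$ with $Z_j=1$, or $0$ if there is none. The greedy AoI just before attempt $n$ is $A_n=S_n-S_{\ell_{n-1}}$. Let $\mathcal G_n$ be generated by $\tau_1,\dots,\tau_n,Y_1,\dots,Y_{n-1}$, and define

$$\hat A_n=\mathbb E[A_n\mid\mathcal G_n],\qquad \mu_n=\mathbb E\big[(1-p\hat A_n)^+\big],\qquad \mu=\lim_{n\to\infty}\frac1n\sum_{j\le n}\mu_j .$$

Since $\mathbb E[p\hat A_n]\to1$, $\mu$ is half the long run mean absolute deviation of $p\hat A_n$. We now state the main result of this section (the proof is in Appendix A).

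**Theorem 1.** *For every $q\in(0,1)$, every $B\ge1$, and every link for which the limit $\mu$ exists,*

$$-\tfrac52\,p(B-1)^2\ \le\ G_B-(B-1)\mu\ \le\ \tfrac32\,pB^2 .$$

Evaluating $\mu$ gives the following corollary (the proof is in Appendix B).

**Corollary 1.** *For a memoryless link, $\mu$ exists and the following hold.*

1. *With perfect feedback, $\mu=1/e$ for every $q$. Hence $G^{\rm fb}_B\to(B-1)/e$ as $p\to0$ with $B$ fixed.*
2. *If $0<\alpha<1$, then $G_B\to(B-1)\,\alpha^{1/(1-\alpha)}$ as $p\to0$ with $B$ fixed.*
3. *If $\alpha=0$, then $G_B\sim(B-1)\,\sigma\sqrt{p/(4\pi)}$ as $p\to0$ with $B\ge2$ and $B\sqrt p\to0$.*

For $B=1$, Theorem 1 gives $G_1\le3p/2$ whatever the link. This explains the fading gain seen in [1]: the sensor has no spare unit with which to act on what it learns. For every fixed $B$, the gain due to feedback tends to $(B-1)/e$.

The corollary also separates two kinds of feedback error. Losing half of the acknowledgments only lowers the limiting value of a unit from $1/e$ to $1/4$. With binary feedback, any fixed positive probability of a false acknowledgment lowers it to $0$.

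## IV. Growing Batteries

In this section the link is memoryless. Let $\xi_j=\mathbb P(Z_j=1\mid Y_j)/p$. These variables are i.i.d. with mean $1$, and we put $v=\mathbb E[\xi_j^2]\le1/p$. If $\alpha=0$, they stay uniformly bounded as $p\to0$, and $v=\sigma^2+O(p)$.

We call a policy *lossless* if it makes an attempt as soon as the battery becomes full.

**Lemma 2.** *For every policy with battery $B$, there is a lossless policy with battery $B+1$ whose AoI is no larger.*

*Proof.* Simulate the given policy. Whenever it would lose a unit, spend that unit at once and ignore the feedback. The outcomes of the simulated attempts keep their i.i.d. law, and the extra attempts can only lower the age. ∎

Let $m(t)$ be the conditional mean of $a(t)$ given the sensor's observations, as in [7] for the case of no feedback. Given these observations, past outcomes are independent with success probabilities $p\xi_j$. So $m$ grows at unit rate, and attempt $j$ multiplies it by $1-p\xi_j$. Let $M_j$ be its value just before attempt $j$, and let $N$ be the number of attempts in $[0,T]$.

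**Lemma 3.** *For every policy and every $B\le\infty$,*

$$\mathbb E[r(T)]=\frac{\mathbb E[m(T)^2]}2+\Big(1-\frac{pv}2\Big)\bigg(p\,\mathbb E\sum_{j\le N}\Big(M_j-\frac1p\Big)^2+\frac{2T-\mathbb E[N]-2\mathbb E[m(T)]}p\bigg).\tag{2}$$

*In particular, $G_B\le v/2$.*

*Proof.* Adding up the increments of $m$ and of $m^2$ gives

$$\mathbb E[m(T)]=T-p\,\mathbb E\sum_{j\le N}M_j,\qquad \mathbb E[m(T)^2]=2\,\mathbb E[r(T)]-(2p-p^2v)\,\mathbb E\sum_{j\le N}M_j^2 .$$

These combine to (2). The bound follows from $\mathbb E[N]\le T$ and (1). ∎

Thus $G^{\rm no}_B\le1/2$ and $G_B^{\rm fb}\le1/(2p)$, which are the infinite-battery values of [4]. We next find how much battery it takes to approach them.

Let $R(z)=\int_0^\infty e^{-s^2-2zs}ds$. For $z>0$ it is decreasing, and satisfies $R'=2zR-1$ and $2zR<1$. Let $z^*$ solve $R(z^*)=z^*$. For $0<z<z^*$, define

$$\kappa=\frac12-\frac z{2R(z)},\qquad \beta=2\int_0^z\Big(\frac1{\kappa+s^2}-1\Big)ds,\qquad \Gamma(\beta)=\frac12-\kappa.\tag{3}$$

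As $z$ increases, $\kappa$ decreases from $1/2$ to $0$. Since $\kappa+z^2<1/2$, the integrand is positive, and $\beta$ increases from $0$ to $\infty$. So $\Gamma$ is a continuous, strictly increasing map of $(0,\infty)$ onto $(0,1/2)$.

**Theorem 2.** *For a memoryless link with $\alpha=0$, and in particular without feedback,*

$$\lim_{p\to0}\ \sup_{B\ge1}\ \big|G_B-\sigma^2\,\Gamma(B\sqrt p/\sigma)\big|=0 .$$

The proof is in Appendix C. Such a sensor makes full use of a battery of order $1/\sqrt p$, and its saving stays bounded.

With perfect feedback, the relevant scale is instead $1/p$, the mean energy cost of one success. For $b>0$, real $\rho$, and $\phi$ continuous on $[1,e^b]$, let

$$(\mathcal T_\rho\phi)(w_0)=\int_0^\infty e^{-t}\min_{1\le w\le\min(e^b,\,w_0e^t)}\big[w(t-\rho)+\phi(w)\big]\,dt .$$

**Theorem 3.** *For each $b\in(0,\infty)$ there is exactly one $\rho$ for which $\mathcal T_\rho\phi=\phi$ has a continuous solution. Let $\Phi(b)=1-\rho$. Then*

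$$p\,G^{\rm fb}_B\to\Phi(b)\qquad\text{as } p\to0,\ pB\to b .$$

*Moreover, $\Phi(b)\to1/2$ as $b\to\infty$. For $b\le0.8$, $\Phi(b)$ is the unique $\zeta\in(0,0.2)$ with*

$$e\,\zeta=\int_0^b\exp(\zeta e^s-2s)\,ds.\tag{4}$$

The proof is in Appendix D. By Lemma 2, $\Phi$ is nondecreasing, and hence positive. Since $G_B^{\rm no}\le1/2$, $\Phi(b)$ is also the limiting fraction of the AoI that feedback removes. For example, $\Phi(0.8)\approx0.19$, so feedback removes about 19% of the AoI with a battery that cannot pay for one average success.

## V. Trading Feedback for Battery

Let $B'(B)$ be the smallest battery size with $G^{\rm no}_{B'}\ge G^{\rm fb}_B$.

**Corollary 2.**

1. *$B'(1)\le2$ for all $q$ close enough to $1$.*
2. *$B'(2)\sim\beta^*/\sqrt{1-q}$ as $q\to1$, where $\Gamma(\beta^*)=1/e$. Numerically, $\beta^*\approx3.91$.*
3. *If $B\ge3$ and $q\ge0.98$, then $G_B^{\rm fb}>G_{B'}^{\rm no}$ for every $B'\le\infty$.*

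*Proof.* For 1), $G_1^{\rm fb}\le3p/2$, while $G_2^{\rm no}\sim\sqrt{p/(4\pi)}$. For 2), combine $G_2^{\rm fb}\to1/e$ with Theorem 2 for $\sigma=1$. For 3), Lemma 2 and Theorem 1 give $G^{\rm fb}_B\ge G_3^{\rm fb}\ge2/e-10p>1/2$, while Lemma 3 gives $G^{\rm no}_{B'}\le1/2$. ∎

## VI. Conclusion

The exchange rate between erasure feedback and battery size has been determined for very noisy channels. Perfect feedback is worth at most one extra unit when $B=1$, order $1/\sqrt{1-q}$ units when $B=2$, and more than any battery when $B\ge3$. The constant $0.98$ in Corollary 2 has not been optimized. A closed form for $\Phi$ at all $b$, and its analogue for $0<\alpha<1$, are left open.

## Appendix A: Proof of Theorem 1

*Upper bound.* Take any policy with finite AoI. By memorylessness, we may let the $n$th accepted unit arrive at the time $t_n$ at which the battery has been non-full for a total time $S_n$. Lost units then come from an independent Poisson process, which we count as private randomness. Accepted arrivals have intensity $\mathbf 1\{K<B\}$, so

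$$\mathbb E\int_0^Tf(K,a)\,\mathbf 1\{K<B\}\,dt=\sum_{n\ge1}\mathbb E\big[c_n\,(1-p\,a(t_n^-))\big],\qquad c_n=s_{K(t_n^-)}\mathbf 1\{t_n\le T\}.\tag{5}$$

At most $n-1$ attempts precede $t_n$. Hence $c_n$ is determined by $\mathcal G_n$ and the private randomness, and $0\le c_n\le(B-1)\mathbf 1\{S_n\le T\}$.

With $\ell=\ell_{n-1}$, we claim that

$$a(t_n^-)\ge A_n-(S_{\ell+B}-S_\ell).$$

If $\ell+B\ge n$, the right side is at most $0$. Otherwise, the first $\ell$ attempts were made before $t_{\ell+B}$, since unit $\ell+B$ found room in the battery. No later attempt succeeds before $t_n$. So $a(t_n^-)\ge t_n-t_{\ell+B}\ge S_n-S_{\ell+B}$, which is the claim.

Since $\ell$ is independent of the $\tau_i$, we have $\mathbb E[S_{\ell+B}-S_\ell]=B$. Conditioning on $\mathcal G_n$ and the private randomness bounds the $n$th term of (5) by $(B-1)(\mu_n+pB)$. That term is also at most $(B-1)\mathbb P(S_n\le T)$. Use the first bound for $n\le(1+\delta)T$ and the second for larger $n$, and let $\delta\to0$. This shows that (5) is at most $(B-1)(\mu+pB)T+o(T)$.

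When $K=B$, we have $f\le(B-a)^+$. This integrates to at most $B^2/2$ between consecutive successes, and the expected number of successes is at most $pT$. Lemma 1 and (1) now give

$$G_B\le(B-1)(\mu+pB)+\tfrac12pB^2\le(B-1)\mu+\tfrac32pB^2 .$$

*Lower bound.* For $B=1$, use the greedy policy. Otherwise let $d=B-1$. Put $H_n=\mathbf 1\{p\hat A_{n-d}<1\}$ for $n>d$, and $H_n=0$ for $n\le d$. Spend unit $n$ at time $S_n$ if $H_n=0$, and at time $S_{n+d}$ if $H_n=1$. Then

$$K(S_n^-)=H_{n-d}+\dots+H_{n-1}\le d .$$

So the battery never stays full, and $t_n=S_n$. At least $n-d-1$ attempts precede $S_n$. Hence $H_n$ is known at $S_n$, and the policy is online.

Let $n>2d$ and $n-2d\le i\le n-d-1$. Attempt $\ell_{i-1}$ was made before $S_n$, and not before $S_{\ell_{i-1}}$. Therefore $a(S_n^-)\le A_i+S_n-S_i$. Since $H_{i+d}$ is $\mathcal G_i$-measurable,

$$\mathbb E\big[H_{i+d}\,(1-p\,a(S_n^-))\big]\ge\mu_i-2pd .$$

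For $k\le d$ we have $0\le k-s_k\le pd^2/2$, and so $f(k,a)\ge k(1-pa)-pd^2/2$. Summing over $i$, the variable $f_n=f(K(S_n^-),a(S_n^-))$ satisfies

$$\mathbb E[f_n]\ge\sum_{i=n-2d}^{n-d-1}\mu_i-\tfrac52pd^2 .$$

The $f_n$ are bounded in $L^2$. By Cauchy–Schwarz and Chernoff's bound, replacing $\mathbf 1\{S_n\le T\}$ by $\mathbf 1\{n\le T\}$ changes (5) by $o(T)$. So (5) is at least $(d\mu-\frac52pd^2)T-o(T)$, and Lemma 1 concludes the proof. ∎

## Appendix B: Proof of Corollary 1

By Theorem 1, it suffices to evaluate $\mu$. With $\xi_n$ as in Section IV, $\hat A_{n+1}=(1-p\xi_n)\hat A_n+\tau_{n+1}$. Reversing the indices, $\hat A_n$ converges in law to

$$\hat A=\sum_{j\ge1}\tau_j\prod_{i<j}(1-p\xi_i),$$

and $\mu=\mathbb E[(1-p\hat A)^+]$.

1\) With perfect feedback, $\hat A$ is a geometric sum of exponentials. So $p\hat A$ is $\exp(1)$, and $\mu=1/e$.

2\) The series stops at the first index $L$ with $W_0(Y_L)=0$. The variable $pL$ converges in law to an exponential variable $\Theta$ of rate $\alpha$. Given $L$, the earlier $\xi_i$ are i.i.d. and uniformly bounded, with mean tending to $1-\alpha$. By the law of large numbers, $p\hat A$ converges in law to $\int_0^\Theta e^{-(1-\alpha)t}dt$. This limit exceeds $x\in[0,1]$ with probability $(1-(1-\alpha)x)^{\alpha/(1-\alpha)}$. Hence

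$$\mu\to1-\int_0^1(1-(1-\alpha)x)^{\alpha/(1-\alpha)}dx=\alpha^{1/(1-\alpha)}.$$

3\) The variable $X=\sqrt p\,(\hat A-1/p)$ has mean $0$, and finite variance because $\mathbb E[(1-p\xi)^2]<1$. It has the same law as $X+\sqrt p\,(\tau-\xi)-p\xi X$, where $X,\tau,\xi$ are independent. Squaring gives $\mathbb E[X^2]=v/(2-pv)$, which is bounded. For $\varphi(x)=e^{i\omega x}$, Taylor expansion of the same relation gives

$$\mathbb E\big[\tfrac12\sigma^2\varphi''(X)-X\varphi'(X)\big]\to0 .$$

So the characteristic function $\chi$ of any limit law satisfies $\chi'=-\sigma^2\omega\chi/2$, and $X$ converges in law to $\mathcal N(0,\sigma^2/2)$. By uniform integrability, $\mu/\sqrt p=\mathbb E[(-X)^+]\to\sigma/\sqrt{4\pi}$. ∎

## Appendix C: Proof of Theorem 2

We solve the Bellman equation of a limiting diffusion, and apply the solution to the actual system as a perturbed test function, a standard device [11]. Fix $\beta>0$, let $z$ and $\kappa$ be as in (3), and put $c=\beta/2$. Constants in $O(\cdot)$ depend only on $\beta$ and the link. Those in $O_q(\cdot)$ may also depend on $q$, but not on $T$.

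*The limiting equation.* Let $u_0=c+z=\int_0^z(\kappa+s^2)^{-1}ds$. Define an odd function $g$ by

$$g(u)=\begin{cases}\sqrt\kappa\,\tan(\sqrt\kappa\,u),&0\le u\le u_0,\\[2pt] \frac12(u-c)+\Gamma(\beta)\,R(u-c),&u\ge u_0.\end{cases}$$

Both pieces equal $z$ at $u_0$. On $[0,u_0]$ we have $g'=\kappa+g^2\in(0,1/2)$, so $g(u)-u$ decreases from $0$ to $-c$. For $u>u_0$ we have $\Gamma(\beta)R(u-c)<z/2$, so $g(u)<u-c$. There, $R'=2zR-1$ gives $g'=\kappa+g^2-(g-u+c)^2$. Thus, on the whole line,

$$g'=\kappa+g^2-\operatorname{dist}\big(g,[u-c,u+c]\big)^2.\tag{6}$$

The right side has a locally Lipschitz gradient in $(u,g)$, and all derivatives of $R$ are bounded on $[0,\infty)$. Hence $h(u)=2\int_0^ug$ has bounded, Lipschitz second and third derivatives, and $h(u)=u^2/2+O(1+|u|)$. By (6),

$$\Lambda(u,x):=\tfrac12h''(u)+x^2-xh'(u)\ \ge\ \kappa\qquad\text{for }|x-u|\le c.\tag{7}$$

Equality holds at the projection $x^*(u)$ of $g(u)$ onto $[u-c,u+c]$. The function $k^*(u)=x^*(u)-u+c$ takes values in $[0,\beta]$, and is nonincreasing and $1$-Lipschitz.

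*The test function.* Let $\epsilon=\sqrt p/\sigma$, and set

$$x=\epsilon\Big(m-\frac1p\Big),\qquad k=\epsilon K,\qquad u=x-k+c,\qquad F=h(u)-\frac\epsilon2\,k\,h''(u).$$

Consider a lossless policy under which $k\le\beta+\epsilon$ always. Aging and arrivals give $F$ the drift

$$\epsilon\,\partial_uF+F(u-\epsilon,k+\epsilon)-F(u,k)=O(\epsilon^3).$$

An attempt lowers $k$ by $\epsilon$ and changes $u$ by

$$\Delta=\epsilon(1-p\xi m)=\epsilon(1-\xi)-p\xi x .$$

Given the state, $\mathbb E[\Delta]=-px$ and $\mathbb E[\Delta^2]=p-\epsilon^2+O(\epsilon^3(1+x^2))$. The change in $F$ is

$$\big[h(u+\Delta)-h(u)\big]+\frac{\epsilon^2}2h''(u+\Delta)-\frac\epsilon2\,k\,\big[h''(u+\Delta)-h''(u)\big].$$

The second-order Taylor remainder of $h$ is $O(\Delta^2\min(|\Delta|,1))=O(\epsilon^3(1+x^2))$. The last bracket is $h'''(u)\Delta+O(\Delta^2)$. So the mean change is

$$p\big(\Lambda(u,x)-x^2\big)+O\big(\epsilon^3(1+x^2)\big).$$

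Let $(u_j,x_j)$ be the state just before attempt $j$, and put

$$J=\frac{\mathbb E[m(T)^2]}{2\sigma^2}+\mathbb E\sum_{j\le N}x_j^2 ,$$

which is finite because $m\le T$. Note that $F/p=m^2/(2\sigma^2)+O_q(1+m)$. Adding up the changes of $F/p$ over $[0,T]$ therefore gives

$$J=\mathbb E\sum_{j\le N}\Lambda(u_j,x_j)+O(\epsilon)(T+J)+O_q\big(1+\mathbb E[m(T)]\big).\tag{8}$$

Since no energy is lost, $\mathbb E[N]=T+O_q(1)$. So (2) reads

$$\mathbb E[r(T)]=\Big(\frac1p-\frac v2\Big)T+\big(\sigma^2+O(p)\big)J+O_q\big(1+\mathbb E[m(T)]\big).\tag{9}$$

*Converse.* Let $\epsilon(B+1)\le\beta$. By Lemma 2, it suffices to consider lossless policies with finite AoI and $k\le\beta$, so that $|x-u|\le c$. Then (1), (7) and (8) give $J\ge(\kappa-O(\epsilon))T-o(T)$. By (9),

$$G_B\le\sigma^2\Gamma(\beta)+O(\epsilon).$$

*Achievability.* Let $\epsilon B\ge\beta$. Make an attempt whenever $K\ge1$ and $k\ge k^*(u)$. This policy is lossless.

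While the sensor waits, $k-k^*(u)\le0$. An arrival raises this quantity by at most $\epsilon$, because $k^*$ is nonincreasing. An attempt does not raise it, because $\Delta\le\epsilon$ and $k^*$ is also $1$-Lipschitz. Hence $k\le\beta+\epsilon$ always, and $0\le x_j-x^*(u_j)\le\epsilon$ at every attempt. It follows that $\Lambda(u_j,x_j)\le\kappa+O(\epsilon)(1+x_j^2)$.

Since $\mathbb E[m(T)]\le\sigma\sqrt{2J}$, for small $\epsilon$ (8) gives $J\le(\kappa+O(\epsilon))T+o(T)$ and $\mathbb E[m(T)]=o(T)$. By (9),

$$G_B\ge\sigma^2\Gamma(\beta)-O(\epsilon).$$

*Uniformity.* We have $0\le G_B\le v/2$ for all $B$, and $\Gamma$ increases continuously from $0$ to $1/2$. Applying the two bounds on a sufficiently fine and wide finite grid of values of $\beta$ gives the uniform limit. ∎

## Appendix D: Proof of Theorem 3

*The fixed point.* We use the usual span contraction argument [12]. For $t\ge b$, the minimum in $\mathcal T_\rho$ does not depend on $w_0$. So $\mathcal T_\rho$ contracts the seminorm $\max\phi-\min\phi$ by the factor $1-e^{-b}$. Hence $\mathcal T_\rho\phi=\phi+\eta(\rho)$ for a unique constant $\eta(\rho)$ and a continuous $\phi$ that is unique up to a constant.

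The operator preserves the class of convex nonincreasing functions, so $\phi$ belongs to this class. Since $1\le w\le e^b$, raising $\rho$ by $\delta$ lowers $\eta(\rho)=\lim_n\mathcal T_\rho^n0/n$ by an amount between $\delta$ and $e^b\delta$. So $\eta$ has exactly one zero. Fix this $\rho$ and its $\phi$, and extend $\phi$ by a constant beyond $e^b$, which keeps it convex.

*The limit.* By Lemma 2, and since $p(B+1)\to b$ as well, it suffices to consider lossless policies with finite AoI. As in [1], an *epoch* is the time between consecutive successes. Let $k_0$ be the battery level at the start of an epoch, and let $D(k)=q^k\phi(q^{-k})$.

For each $k<B$, the numbers of jumps $k\to k+1$ and $k+1\to k$ differ by at most one. The former occur at rate $\mathbf 1\{K=k\}$, and each of the latter is a success with probability $p$. Therefore

$$\mathbb E\int_0^TD(K)\,dt=\frac1p\,\mathbb E\sum D(k_0)+O_q(1),\tag{10}$$

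where the sum is over the epochs that start in $[0,T]$.

Charge cost at rate $pa-\rho+D(K)$. Condition on the past at the start of an epoch, and on the private randomness. Let $\Pi_t$ be the number of arrivals in the next $t/p$ time units. Let $K_t$ be the battery level at the end of that time if every attempt fails. Given the arrivals, the epoch is then still running with probability $q^{k_0+\Pi_t-K_t}$. With $w_t=q^{-K_t}$, its expected cost is

$$\frac{q^{k_0}}p\int_0^\infty\mathbb E\Big[q^{\Pi_t}\big(w_t(t-\rho)+\phi(w_t)\big)\Big]dt,\qquad 0\le K_t\le\min(B-1,\,k_0+\Pi_t).\tag{11}$$

Let $k^\circ(t)$ be the smallest minimizer of $q^{-k}(t-\rho)+\phi(q^{-k})$ over $0\le k\le B-1$. It is nonincreasing in $t$, and zero for large $t$. By convexity, $K_t=\min(k^\circ(t),k_0+\Pi_t)$ minimizes the integrand of (11) pointwise. This choice is realized by the lossless policy that makes an attempt whenever $K>k^\circ(pa)$.

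As $p\to0$, $q^{\Pi_t}\to e^{-t}$ in probability, $q^{-(B-1)}\to e^b$, and the spacing of the points $q^{-k}$ tends to $0$. Also $\mathbb E[q^{\Pi_t}]=e^{-t}$, which gives domination, and $\phi$ is uniformly continuous. So the minimal integral in (11) equals

$$(\mathcal T_\rho\phi)(q^{-k_0})+o(1)=\phi(q^{-k_0})+o(1),$$

uniformly in $k_0$. Hence there is $\delta=\delta(p)\to0$ such that every epoch has expected cost at least $(D(k_0)-\delta)/p$. Under the policy above, it is at most $(D(k_0)+\delta)/p$.

We now sum over the epochs that start in $[0,T]$, whose expected number is at most $pT+1$. The part of the last epoch after $T$ costs $o(T)$ in both directions. For the lower bound, we may switch to the greedy policy at $T$, and that cost is then $O_q(1+\mathbb E[a(T)])=o(T)$. The policy above is greedy once $a$ exceeds a constant, so for it that cost is $O_q(1)$.

Subtracting (10) gives

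$$p\,\mathbb E[r(T)]\ge(\rho-\delta)T-o(T)$$

for every lossless policy, and $p\,\mathbb E[r(T)]\le(\rho+\delta)T+o(T)$ for the policy above. Thus $p\lambda_B\to\rho$.

*Large $b$.* Lemma 3 gives $\rho\ge1/2$. Fix $\theta\in(0,1)$, and take i.i.d. $\exp(1)$ variables $\tau_n$. Consider the stationary sequence with $w_n=\min(e^b,w_{n-1}e^{\tau_n})$ if $\tau_n<\theta$, and $w_n=1$ otherwise. The fixed-point equation gives

$$\mathbb E[\phi(w_{n-1})]\le\mathbb E[w_n(\tau_n-\rho)+\phi(w_n)],$$

and so $\rho\le\mathbb E[w_n\tau_n]/\mathbb E[w_n]$. Since $\mathbb E[e^{\tau}\mathbf 1\{\tau<\theta\}]=\theta$, monotone convergence as $b\to\infty$ yields

$$\mathbb E[w_n]\to\frac{e^{-\theta}}{1-\theta},\qquad \mathbb E[w_n\tau_n]\to\frac{\theta^2}2\cdot\frac{e^{-\theta}}{1-\theta}+(1+\theta)e^{-\theta}.$$

The ratio of these limits is $1-\theta^2/2$. Letting $\theta\to1$ gives $\Phi(b)\to1/2$.

*The case $b\le0.8$.* At $\zeta=0$, the right side of (4) exceeds the left. At $\zeta=0.2$ the integrand is convex, and the trapezoid rule with step $0.2$ on $[0,0.8]$ bounds the integral by $0.533<0.2e$. So (4) has a root in $(0,0.2)$.

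Let $\zeta$ be any such root, and now put $\rho=1-\zeta>b$. Define

$$\psi(s)=s-\zeta(e^s-1),\qquad \phi'(w)=-\psi(b-\ln w),\qquad \phi(e^b)=0 .$$

Since $\zeta e^b<1$, $\psi$ increases from $0$ on $[0,b]$. So $\phi$ is convex and nonincreasing.

For $t\le\rho$, the minimum in $\mathcal T_\rho\phi$ is attained at the largest allowed $w$. For $t>\rho$, it does not depend on $w_0$. With $s=b-\ln w_0$, it follows that

$$(\mathcal T_\rho\phi)'(w_0)=\int_0^s\big(t-\rho-\psi(s-t)\big)dt=-\psi(s)=\phi'(w_0).$$

It remains to check the value at $w_0=e^b$. There the minimizer is $e^b$ for $t\le\rho$, is $e^{b-s}$ at $t=\rho+\psi(s)$ for $0\le s\le b$, and is $1$ afterwards. The minimum equals $-\rho e^b$ at $t=0$, and its derivative in $t$ is the minimizer. Integrating by parts twice,

$$(\mathcal T_\rho\phi)(e^b)=e^b\Big(1-\rho-\int_0^be^{-\rho-\psi(s)-s}ds\Big)=e^b\Big(\zeta-\frac1e\int_0^be^{\zeta e^s-2s}ds\Big)=0 .$$

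So $\mathcal T_\rho\phi=\phi$, and $\zeta=\Phi(b)$ by the uniqueness of $\rho$. This also shows that the root is unique. ∎
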